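\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{pxfonts}
\usepackage{booktabs}
\usepackage{array}
\usepackage{enumitem}
\usepackage[labelsep=colon,figurename=Fig.]{caption}
\usepackage[hidelinks]{hyperref}

\title{A Short Proof that KL$_1$ Is Incomplete and that\\
       Its Disjunctive Calculus Is Complete for Finite Rule Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\setlist{itemsep=0pt,parsep=0pt,topsep=4pt,leftmargin=*}
\setlist[itemize]{label=--}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\must}{\boxright}
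\newcommand{\may}{\Diamondright}
\newcommand{\anyto}{\mathrel{\circ\mkern-7mu\rightarrow}}
\newcommand{\klone}{\texorpdfstring{KL$_1$}{KL1}}
\newcommand{\kltwo}{\texorpdfstring{KL$_2$}{KL2}}
\newcommand{\kld}{KL$_1^{\vee}$}
\newcommand{\kltwod}{KL$_2^{\vee}$}
\newcommand{\entails}{\models_{\mathrm{KL}_1}}
\newcommand{\entailstwo}{\models_{\mathrm{KL}_2}}
\newcommand{\out}{\mathit{out}_1}
\newcommand{\outtwo}{\mathit{out}_2}
\newcommand{\stp}{\mathit{step}}
\newcommand{\kl}{\mathit{kl}_1}
\newcommand{\deriv}{\mathit{deriv}_1}
\newcommand{\derivd}{\mathit{deriv}^{\vee}_1}
\newcommand{\derivtwo}{\mathit{deriv}_2}
\newcommand{\derivtwod}{\mathit{deriv}^{\vee}_2}
\newcommand{\aux}{\mathit{aux}}
\newcommand{\Atoms}{\mathcal{A}}
\newcommand{\Cons}{\mathcal{C}}
\newcommand{\rn}[1]{\textup{\textsc{#1}}}
\newcommand{\cmp}[1]{\overline{#1}}
\newcommand{\nt}{\mathord{\sim}}
\newcommand{\infr}[4]{\mbox{\rn{#1}}\;\dfrac{\;#2\;}{\;#3\;}\;#4}

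\begin{document}
\maketitle

\begin{abstract}
\klone{} is the logic of conditional imperatives and permissives in which
Evans, Sergot and Stephenson represent Kant's rules. Presa, D'Asaro and
Badino recently showed that its calculus is incomplete, and that a
disjunctive transitivity rule yields a calculus that is sound for arbitrary
rule sets and complete for finite ones. We give a shorter, self-contained
proof of these results. Say that a rule \emph{crosses} a pair of sets
$Y\subseteq X$ if its body lies in $Y$ and its head meets $X\setminus Y$.
Entailment can be described by models and uncrossed pairs, as strong
equivalence is in logic programming. One invariant about crossing then gives
both the non-derivability in the counterexample and the soundness of the new
calculus. Completeness takes a single induction, and requires only that
finitely many atoms occur in heads. We also shorten the proof that \kltwo{}
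with the disjunctive rule is sound and complete for finite rule sets, and we
answer two questions left open: the original calculus of \kltwo{} is
incomplete, and completeness for \klone{} fails for an infinite rule set even
when infinite inputs are admitted.
\end{abstract}
\medskip
\noindent\textbf{Keywords:}\enspace Kant $\cdot$ Conditional imperatives
$\cdot$ Permissives $\cdot$ Completeness $\cdot$ SE-models
\medskip

% ---------------------------------------------------------------------------
\section{Introduction}
% ---------------------------------------------------------------------------

In the logic \klone{} of Evans, Sergot and Stephenson~\cite{ESS20}, a Kantian
rule tells an agent who performs all the acts in $B$ either that it must
perform some act in $C$, written $B\must C$, or that it may perform any of
them, written $B\may C$. A set $R$ of rules turns each input set of acts into
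a family of outcomes, and $R$ entails a further rule if adopting that rule
changes none of these families. Evans, Sergot and Stephenson gave a calculus
for this relation and conjectured its completeness.

Presa, D'Asaro and Badino~\cite{PDB26} (henceforth PDB) refuted the
conjecture. They also showed that weakening the side condition of one
inference rule gives a calculus \kld{} that is sound for all rule sets and
complete for finite ones. Their proof examines the inference rules once for
the counterexample and again, with a different invariant, for soundness.
Completeness is then obtained from a comparison of outcome sets and four
lemmas, three of which are separate inductions.

We prove the same theorems more briefly. Instead of comparing outcome sets, we
ask of a single rule whether it \emph{crosses} a pair $Y\subseteq X$, that is,
whether it can add to $Y$ a new element of $X$. The paper contains the
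following.
\begin{enumerate}
\item An invariant about crossing, from which the incompleteness of \klone{}
  follows by looking at the one pair $(\emptyset,\{c\})$
  (Section~\ref{sec:counterexample}).
\item A characterization of entailment by uncrossed pairs, which turns the
  same invariant into soundness for arbitrary rule sets
  (Section~\ref{sec:soundness}).
\item Completeness of \kld{} by one induction, for every rule set with
  finitely many atoms in its heads, and an example showing that this
  hypothesis cannot be dropped even if inputs may be infinite
  (Section~\ref{sec:completeness}).
\item For the extension \kltwo{} with negation, a short proof that the
  disjunctive calculus is sound and complete for finite rule sets, and a
  proof that the original calculus is incomplete (Section~\ref{sec:kl2}).
\end{enumerate}
The last statements of items 3 and 4 answer questions
in~\cite[Remarks~25 and~32]{PDB26}. Section~\ref{sec:conclusion} compares the
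two sets of proofs.

The pairs come from logic programming. They are the SE-models of
Turner~\cite{Turner03}, which recast the here-and-there models used by
Lifschitz, Pearce and Valverde~\cite{LPV01}, in the form given by Liu and
Truszczy\'nski for programs with monotone
constraints~\cite[Defs.~3, 4]{LT06}. Our characterization of entailment adapts
the canonical computation of~\cite[Props.~4, 7]{LT06}, and parallels the
coincidence of uniform and strong equivalence for positive disjunctive
programs~\cite{EFW07}. From PDB we keep the counterexample and the disjunctive
rule, both due to Presa, the idea of intersecting two models, the choice of
intermediaries in the completeness proof, and the way an imperative is
recovered from a permissive. What is new is the common invariant, and the use
of pairs to reduce completeness to one induction. No result of the works cited
is assumed in the proofs.

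% ---------------------------------------------------------------------------
\section{Preliminaries}
\label{sec:prelim}
% ---------------------------------------------------------------------------

The definitions are those of~\cite[\S3]{ESS20}, read as
in~\cite[\S2]{PDB26}.

\subsection{Syntax}

Fix a set $\Atoms$ of atoms. A \emph{rule} has a \emph{body} $B$ and a
\emph{head} $C$, both finite subsets of $\Atoms$, and is either the
\emph{imperative} $B\must C$ or the \emph{permissive} $B\may C$. The notation
$B\anyto C$ covers both. Atoms are joined by $\wedge$ in bodies and by $\vee$
in heads, so that $A\wedge b$ is the body $A\cup\{b\}$. The empty body is
$\top$ and the empty head is $\bot$. The letters $Q$ and $R$ denote sets of
rules of any size. Sets of atoms are finite unless we say otherwise.

\subsection{Outcomes and entailment}

\begin{definition}[Satisfaction {\cite[Def.~1]{ESS20}}]
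A set $X$ of atoms, finite or not, \emph{satisfies} every permissive, and it
satisfies $B\must C$ unless $B\subseteq X$ and $C\cap X=\emptyset$. A
\emph{model} of $R$ is a finite set that satisfies all rules of $R$.
\end{definition}

\begin{definition}[Outcomes {\cite[Def.~2]{ESS20}}]
Let $\stp(R,X)$ be the union of the heads of those rules of $R$ whose bodies
are included in $X$. A \emph{trace} from $A$ is a finite sequence
$A=X_0,\dots,X_n$, with $n\ge0$, such that $X_{k+1}=X_k\cup\{t_k\}$ and
$t_k\in\stp(R,X_k)$ for $k<n$. The set $\out(R,A)$ of \emph{outcomes} from the
\emph{input} $A$ consists of the models of $R$ at which some trace from $A$
ends.
\end{definition}

\begin{definition}[Entailment {\cite[Def.~5]{ESS20}}]\label{def:entailment}
We write $R\entails r$, or $r\in\kl(R)$, when $R$ and $R\cup\{r\}$ have the
same outcomes from every finite input.
\end{definition}

One may also admit infinite inputs, and hence infinite outcomes, while keeping
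traces finite. For finite $R$ this gives the same relation, since input atoms
that do not occur in $R\cup\{r\}$ affect neither steps nor satisfaction.

\subsection{The inference rules}

Fig.~\ref{fig:rules} lists the inference rules of both calculi. The original
calculus \klone{} omits \rn{may-trans-disj}, and \kld{} omits \rn{may-trans}.
The imperatives in a side condition must themselves be derived. The rules that
can be derived from members of $R$ form the sets $\deriv(R)$ and $\derivd(R)$,
respectively. In the three transitivity rules, the elements of $B$ are called
\emph{intermediaries}.

\begin{figure}[t]
\hrule\vspace{10pt}
\centering
$\infr{must-id}{-}{A\must A}{A\neq\emptyset}\qquad\quad
 \infr{may-id}{-}{A\may A}{}$\\[10pt]
$\infr{must-si}{A\must B}{A'\must B}{A\subseteq A'}\qquad\quad
 \infr{may-si}{A\may B}{A'\may B}{A\subseteq A'}$\\[10pt]
$\infr{must-union}{A\must B\quad A\may C}{A\must B\cup C}{}\qquad
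 \infr{may-union}{A\may B\quad A\may C}{A\may B\cup C}{}$\\[10pt]
$\infr{may-so}{A\may B}{A\may B'}{B'\subseteq B}\qquad\quad
 \infr{may-must}{A\must B}{A\may B}{}$\\[10pt]
$\infr{quod-libet}{A\must\bot}{A\must B}{}\qquad\quad
 \infr{may-falsum}{A\wedge c\must\bot}{A\may c}{}$\\[10pt]
$\infr{must-trans}{A\must B\qquad A\wedge b\must C\ \text{ for all }b\in B}
 {A\must C}{}$\\[10pt]
$\infr{may-trans, may-trans-disj}
 {A\may B\qquad A\wedge b\may C\ \text{ for all }b\in B}{A\may C}{}$\\[8pt]
\begin{tabular}{@{}ll@{}}
Side condition of \rn{may-trans}: &
  each $c\in C$ has some $b\in B$ with $A\wedge c\must b$.\\
Side condition of \rn{may-trans-disj}: &
  $B\neq\emptyset$, and $A\wedge c\must B$ for each $c\in C$.
\end{tabular}
\caption{The inference rules of~\cite[Fig.~2]{ESS20} and the disjunctive rule
of~\cite[Def.~11]{PDB26}}
\label{fig:rules}
\vspace{4pt}\hrule
\end{figure}

% ---------------------------------------------------------------------------
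\section{The Incompleteness of \klone}
\label{sec:counterexample}
% ---------------------------------------------------------------------------

We begin with the familiar fact that inferences preserve satisfaction
(cf.~\cite[Lemma~6]{PDB26}).

\begin{lemma}\label{lem:valid}
A set $X$, finite or not, that satisfies the premises of an inference in
Fig.~\ref{fig:rules} satisfies its conclusion.
\end{lemma}

\begin{proof}
Only imperative conclusions matter. \rn{must-id} is clear, and \rn{must-si},
\rn{must-union} and \rn{quod-libet} enlarge the body or the head of an
imperative premise. In \rn{must-trans}, if $A\subseteq X$, then $X$ contains
some $b\in B$, and so meets $C$.
\end{proof}

\begin{definition}[Crossing]
Let $Y\subseteq Z$. A rule $B\anyto C$ \emph{crosses} $(Y,Z)$ if
$B\subseteq Y$ and $C$ meets $Z\setminus Y$.
\end{definition}

Call an imperative \emph{Horn} if its head has at most one atom. If two sets
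satisfy a Horn imperative, so does their intersection.

\begin{proposition}[Invariant]\label{prop:invariant}
Let $Y\subseteq Z$, where $Y$ is a model of $R$ and $Z$ is the intersection of
two models of $R$. If no rule of $R$ crosses $(Y,Z)$, then no rule of
$\deriv(R)$ does. If $Z$ is itself a model, this remains true when derivations
may also use \rn{may-trans-disj}.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:valid}, $Y$ satisfies all derivable imperatives. The set $Z$
satisfies the Horn ones, and all of them if it is a model. Consider an
inference in a derivation whose conclusion $A\anyto C$ crosses $(Y,Z)$, so
that $A\subseteq Y$ and some $c\in C$ lies in $Z\setminus Y$. It suffices to
find a premise that crosses $(Y,Z)$.
\begin{itemize}
\item The inference is not \rn{must-id} or \rn{may-id}, since $c\notin A$. It
  is not \rn{quod-libet} or \rn{may-falsum}, since $Z$ satisfies neither
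  $A\must\bot$ nor $A\wedge c\must\bot$.
\item In a transitivity rule, some intermediary $b$ lies in $Z$. For
  \rn{must-trans} this is because $Y$ satisfies the first premise, and for the
  other two because $Z$ satisfies the side condition for $c$. If $b\in Y$,
  the premise with body $A\wedge b$ and head $C$ crosses $(Y,Z)$. If
  $b\notin Y$, the first premise does.
\item Each remaining inference has a premise whose body is included in $A$ and
  whose head contains $c$.\qedhere
\end{itemize}
\end{proof}

For distinct atoms $b,c,d$, Presa's counterexample is
\[
R_0=\{\,\top\may b\vee d,\quad b\may c,\quad d\may c,\quad c\must b\vee d\,\},
\qquad r_0=\top\may c .
\]

\begin{theorem}[Incompleteness {\cite[Thm.~9]{PDB26}}]\label{thm:incompleteness}
$R_0\entails r_0$, but $r_0\notin\deriv(R_0)$.
\end{theorem}

\begin{proof}
The sets $\emptyset$, $\{b,c\}$ and $\{c,d\}$ are models of $R_0$, and
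$\{c\}=\{b,c\}\cap\{c,d\}$. The rule $r_0$ crosses $(\emptyset,\{c\})$ and no
rule of $R_0$ does, so $r_0\notin\deriv(R_0)$ by
Proposition~\ref{prop:invariant}.

Adjoining $r_0$ leaves the models unchanged and removes no trace. Suppose that
a trace using $r_0$ ends in a model $X$. Then $c\in X$, so $X$ contains $b$ or
$d$, say $b$. Add $b$ to the input by $\top\may b\vee d$, and then repeat the
steps of the trace with $b\may c$ in place of $r_0$. This reaches $X$ under
$R_0$.\footnote{PDB mention that their Agda development also checks this
entailment by replaying traces~\cite[\S7]{PDB26}. It follows from
Theorem~\ref{thm:soundness} as well, since one application of
\rn{may-trans-disj} derives $r_0$ from $R_0$.}
\end{proof}

% ---------------------------------------------------------------------------
\section{Soundness}
\label{sec:soundness}
% ---------------------------------------------------------------------------

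\subsection{A characterization of entailment by pairs}

\begin{definition}[Pairs]
A \emph{pair of $R$} is a pair $(Y,X)$ such that $X$ is a model of $R$,
$Y\subseteq X$, and no rule of $R$ crosses $(Y,X)$.
\end{definition}

In a pair of $R$, the set $Y$ is a model too. Indeed, if an imperative of $R$
has its body in $Y$, then its head contains an atom of $X$, and that atom lies
in $Y$ because the imperative does not cross $(Y,X)$.

\begin{proposition}[Characterization by pairs]\label{prop:pairs}
Two sets of rules have the same outcomes from every finite input if and only
if they have the same pairs. Hence $R\entails r$ if and only if every model of
$R$ satisfies $r$ and $r$ crosses no pair of $R$.
\end{proposition}

\begin{proof}
We show that the outcomes and the pairs of a rule set $R$ determine each
other. Each determines the models, since $X$ is a model exactly when
$X\in\out(R,X)$, and exactly when $(X,X)$ is a pair of $R$.

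Fix a model $X$ and a set $A\subseteq X$. Starting from $A$, take steps that
add new atoms of $X$ until none is possible, and call the result $T$. Then
$(T,X)$ is a pair of $R$, so $T$ is a model and $T\in\out(R,A)$. Moreover, if
$(Y,X)$ is any pair of $R$ with $A\subseteq Y$, a trace from $A$ that stays in
$X$ stays in $Y$, for its first step out of $Y$ would use a crossing rule.
Therefore $T$ is both
\begin{itemize}
\item the greatest member of $\out(R,A)$ included in $X$, and
\item the least $Y\supseteq A$ such that $(Y,X)$ is a pair of $R$.
\end{itemize}
So $T$ is determined by the outcomes, and also by the pairs. In turn it
determines both: $X\in\out(R,A)$ exactly when $T=X$, and $(A,X)$ is a pair of
$R$ exactly when $T=A$.

The second claim follows because the pairs of $R\cup\{r\}$ are those pairs
$(Y,X)$ of $R$ such that $X$ satisfies $r$ and $r$ does not cross $(Y,X)$.
\end{proof}

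\subsection{Soundness of both calculi}

\begin{theorem}[Soundness {\cite[Thm.~17]{PDB26}}]\label{thm:soundness}
Let $Q$ and $R$ be arbitrary sets of rules with $Q\subseteq\kl(R)$. If $r$ is
derived from $Q$ by any of the rules of Fig.~\ref{fig:rules}, then
$R\entails r$. In particular, $\derivd(R)\subseteq\kl(R)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:pairs}, every model of $R$ is a model of $Q$ and
every pair of $R$ is a pair of $Q$. These models satisfy $r$ by
Lemma~\ref{lem:valid}. Both components of a pair are models, so $r$ crosses
none of these pairs by Proposition~\ref{prop:invariant}. Now apply
Proposition~\ref{prop:pairs} again.
\end{proof}

% ---------------------------------------------------------------------------
\section{Completeness}
\label{sec:completeness}
% ---------------------------------------------------------------------------

Suppose that we want to infer $A\may c$ by \rn{may-trans-disj}, with $c$ and
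the intermediaries outside $A$. Apart from the first premise, everything we
need has a body larger than $A$, \emph{including the side condition}. One
induction on bodies can therefore supply the permissives and the imperatives
together.

\begin{theorem}[Completeness; cf.~{\cite[Thm.~23]{PDB26}}]\label{thm:completeness}
Suppose that only finitely many atoms occur in the heads of the rules of $R$,
as is the case when $R$ is finite. Then $\kl(R)=\derivd(R)$.
\end{theorem}

\begin{proof}
One inclusion is Theorem~\ref{thm:soundness}. For the other, let $H$ be any
finite set that includes all heads of $R$. We show by induction on
$|H\setminus A|$ that every entailed rule $r=A\anyto C$ with $C\subseteq H$ is
derivable. Throughout, entailment is tested by Proposition~\ref{prop:pairs}.

To derive a permissive $A\may E$ it is enough to derive $A\may e$ for each
$e\in E\setminus A$: start from $A\may E\cap A$, given by \rn{may-id} and
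\rn{may-so}, and use \rn{may-union}. In particular $A\may D$ is derivable for
\[
D=\stp(R,A)\setminus A\subseteq H,
\]
since each $A\may b$ with $b\in D$ comes from a rule of $R$ by \rn{may-must}
(if needed), \rn{may-si} and \rn{may-so}.

\emph{Deriving $A\may C$.} Let $c\in C\setminus A$. We claim that $R$ entails
\begin{equation}\label{eq:premises}
A\wedge b\may c\quad(b\in D)\qquad\text{and}\qquad A\wedge c\must D .
\end{equation}
None of these crosses a pair of $R$: if one of the permissives did, so would
$r$, and if the imperative did, so would a rule of $R$. Moreover, every model
$X\supseteq A\cup\{c\}$ meets $D$, for otherwise $(A,X)$ would be a pair of
$R$ crossed by $r$. This proves the claim. Each body in~\eqref{eq:premises}
adds to $A$ an atom of $H\setminus A$, so these rules are derivable by the
induction hypothesis. Together with $A\may D$ they give $A\may c$, by
\rn{may-trans-disj} if $D\neq\emptyset$ and by \rn{may-falsum} if
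$D=\emptyset$. Hence $A\may C$ is derivable.

\emph{Deriving $r$ when it is an imperative.} If there is an atom
$a\in A\cap C$, then \rn{must-id} and \rn{must-si} give $A\must a$, and
\rn{must-union} with $A\may C$ gives $r$. Otherwise $A$ does not satisfy $r$,
so it is not a model of $R$. Applying \rn{must-si} to an imperative of $R$
that $A$ fails, we derive some $A\must E$ with $E\subseteq H\setminus A$. For
$e\in E$ the rule $A\wedge e\must C$ is entailed, because $r$ is, and so it is
derivable by the induction hypothesis. Now $r$ follows by \rn{must-trans}, or
by \rn{quod-libet} if $E=\emptyset$.
\end{proof}

PDB show that completeness fails for some infinite rule sets when inputs are
finite, and leave the case of arbitrary inputs
open~\cite[Remark~25]{PDB26}. The following example covers both cases.

\begin{proposition}[Infinite rule sets]\label{prop:infinite}
Let $c,a_0,a_1,\dots$ be distinct atoms, and let $R$ consist of the rules
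$c\must a_i$ and $a_i\may c$ for $i\ge0$. Whether or not infinite inputs are
admitted, $\top\may c$ is entailed by $R$ but by no finite subset of $R$.
Hence it is not derivable from $R$ in \kld.
\end{proposition}

\begin{proof}
Adjoining a permissive removes no outcome. If a trace that uses $\top\may c$
ends in an outcome, that outcome contains $c$ and hence every $a_i$. As the
trace is finite, some $a_i$ belongs to the input, and $a_i\may c$ can replace
$\top\may c$ throughout. So $R$ entails $\top\may c$.

A finite subset of $R$ has the pair $(\emptyset,\{c,a_0,\dots,a_n\})$ for
large $n$, and $\top\may c$ crosses it. By Proposition~\ref{prop:pairs},
entailment from that subset fails already at a finite input. The last claim
follows from Theorem~\ref{thm:soundness}, because derivations are finite.
\end{proof}

% ---------------------------------------------------------------------------
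\section{Consequences for \kltwo}
\label{sec:kl2}
% ---------------------------------------------------------------------------

The logic \kltwo{} (\cite[\S4]{ESS20}; we follow~\cite[\S8.1]{PDB26}) builds
rules from literals $a$ and $\nt a$, which play the part of atoms in all the
preceding notions. The complement of a literal $\ell$ is $\cmp{\ell}$. By a
\emph{valuation} we mean a set containing exactly one of $a$ and $\nt a$ for
each $a\in\Atoms$. A finite set $V$ of literals is \emph{violating} for $R$ if
no valuation that includes $V$ satisfies $R$. Put
\begin{gather*}
\Cons=\{\,a\wedge\nt a\must\bot\mid a\in\Atoms\,\},\qquad
\aux(R)=\{\,V\setminus\{\ell\}\must\cmp{\ell}\mid
  V\text{ violating for }R,\ \ell\in V\,\},\\
R^*=R\cup\Cons\cup\aux(R),\qquad \outtwo(R,A)=\out(R^*,A).
\end{gather*}
Then $R\entailstwo r$ means that $\outtwo(R,A)=\outtwo(R\cup\{r\},A)$ for all
finite $A$. The calculi \kltwo{} and \kltwod{} extend \klone{} and \kld{} by
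two negation rules: $\nt$\rn{-left} makes the members of $\Cons$ axioms, and
$\nt$\rn{-right} passes from $A\wedge\ell\must\bot$ to $A\must\cmp{\ell}$.
Their derivability operators are $\derivtwo$ and $\derivtwod$.

\begin{lemma}[Removing the negation rules]\label{lem:negation}
Let $R$ be finite. In each of \kltwo{} and \kltwod:
\begin{enumerate}[label=(\alph*)]
\item a valuation that satisfies $R$ satisfies every rule derivable from $R$;
\item $V$ is violating for $R$ if and only if $V\must\bot$ is derivable
  from $R$;
\item a rule is derivable from $R$ if and only if it is derivable from $R^*$
  without the negation rules.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The negation rules preserve satisfaction by a valuation, and so do the
others by Lemma~\ref{lem:valid}.

(b) One direction follows from (a). The other is the usual case splitting of
propositional logic. If a set $W$ contains complementary literals,
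$\nt$\rn{-left} and \rn{must-si} give $W\must\bot$. So let $V$ be violating
and free of complementary literals, and use induction on the number of atoms
$a$ of $R$ with $a,\nt a\notin V$. If $a$ is such an atom, then
$V\wedge a\must\bot$ and $V\wedge\nt a\must\bot$ are derivable. The first
gives $V\must\nt a$ by $\nt$\rn{-right}, and \rn{must-trans} with the second
gives $V\must\bot$. If there is no such atom, extend $V$ to a valuation. It
fails some $B\must C\in R$, so $V$ includes $B$ and contains $\cmp{\ell}$ for
every $\ell\in C$. Thus $V\must C$ and each $V\wedge\ell\must\bot$ with
$\ell\in C$ are derivable, and $V\must\bot$ follows, by \rn{must-trans} if
$C\neq\emptyset$.

(c) All of $R^*$ is derivable from $R$, by (b) and the negation rules.
Conversely, the conclusions of $\nt$\rn{-left} lie in $R^*$. If a derivation
from $R$ obtains $A\must\cmp{\ell}$ by $\nt$\rn{-right}, then $A\cup\{\ell\}$
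is violating by (b), so the same conclusion follows by \rn{must-si} from
$A\setminus\{\ell\}\must\cmp{\ell}\in\aux(R)$.
\end{proof}

\begin{theorem}[\kltwod, finite rule sets {\cite[Thm.~31]{PDB26}}]\label{thm:kl2}
For finite $R$, we have $R\entailstwo r$ if and only if $r\in\derivtwod(R)$.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:star}
\kl(R^*)=\derivtwod(R).
\end{equation}
The inclusion $\supseteq$ follows from Lemma~\ref{lem:negation}(c) and
Theorem~\ref{thm:soundness}. For the other, let $Q$ consist of the rules of
$\derivtwod(R)$ whose heads mention only atoms of $R$. A member of $R^*$
outside $Q$ has the form $W\must\cmp{\ell}$, where $\ell\notin W$, the set
$W\cup\{\ell\}$ is violating, and the atom of $\ell$ does not occur in $R$. If
$\cmp{\ell}\in W$, this rule follows by \rn{must-id} and \rn{must-si}.
Otherwise $W$ is itself violating, since a valuation that includes $W$ and
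satisfies $R$ could be changed at that atom so as to contain $\ell$ (as
in~\cite[Lemma~33]{PDB26}). Then $W\must\bot\in Q$ by
Lemma~\ref{lem:negation}(b), and \rn{quod-libet} applies. So
$R^*\subseteq\derivd(Q)\subseteq\kl(Q)$, and by Proposition~\ref{prop:pairs}
every model or pair of $Q$ is one of $R^*$. Since $Q$ has finitely many
literals in its heads, Proposition~\ref{prop:pairs} and
Theorem~\ref{thm:completeness} give
$\kl(R^*)\subseteq\kl(Q)=\derivd(Q)\subseteq\derivtwod(R)$.

By \eqref{eq:star} and Lemma~\ref{lem:negation}(b), $V$ is violating exactly
when $R^*\entails V\must\bot$, that is, when no model of $R^*$ includes $V$.
These models are the sets $X$ with $X\in\outtwo(R,X)$. So the violating sets
of a finite rule set are determined by its $\outtwo$-outcomes, and if
$R\entailstwo r$, then $R$ and $R\cup\{r\}$ have the same violating sets. They
also have the same violating sets if $r\in\derivtwod(R)$, by
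Lemma~\ref{lem:negation}(a). Under either hypothesis, therefore,
$(R\cup\{r\})^*=R^*\cup\{r\}$. Then $R\entailstwo r$ says precisely that
$r\in\kl(R^*)$, and \eqref{eq:star} finishes the proof.
\end{proof}

\begin{theorem}[Incompleteness of \kltwo]\label{thm:kl2-incomplete}
$R_0\entailstwo r_0$, but $r_0\notin\derivtwo(R_0)$.
\end{theorem}

\begin{proof}
One application of \rn{may-trans-disj} derives $r_0$ from $R_0$, so
$R_0\entailstwo r_0$ by Theorem~\ref{thm:kl2}. Let $W$ be one of $\emptyset$,
$\{b,c\}$ and $\{c,d\}$. It is the intersection of the valuations $\Atoms$ and
$W\cup\{\nt a\mid a\in\Atoms\setminus W\}$. Both satisfy $R_0$, and hence
$R_0^*$ by Lemma~\ref{lem:negation}(a,c). Since $W$ satisfies $R_0$ and the
other rules of $R_0^*$ are Horn imperatives, $W$ is a model of $R_0^*$. The
case $W=\emptyset$ shows that no imperative of $R_0^*$ has an empty body, so
no rule of $R_0^*$ crosses $(\emptyset,\{c\})$. By
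Proposition~\ref{prop:invariant} and Lemma~\ref{lem:negation}(c),
$r_0\notin\deriv(R_0^*)=\derivtwo(R_0)$.
\end{proof}

% ---------------------------------------------------------------------------
\section{Conclusion}
\label{sec:conclusion}
% ---------------------------------------------------------------------------

The theorems on \klone{} rest on two facts: inferences create no new crossings
of suitable pairs, and pairs carry the same information as outcomes. The first
fact also explains the counterexample. The side condition of \rn{may-trans} is
Horn, so it cannot distinguish a model from an intersection of models, whereas
the disjunctive side condition can.

\begin{table}[ht]
\caption{Auxiliary results used in the two sets of proofs}
\label{tab:comparison}
\centering\small
\begin{tabular}{@{}l>{\raggedright}p{0.38\textwidth}>{\raggedright\arraybackslash}p{0.32\textwidth}@{}}
\toprule
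Result & In~\cite{PDB26} & Here\tabularnewline
\midrule
Incompleteness & Prop.~5, Lemmas~6 and~7, Prop.~8 &
  Lemma~\ref{lem:valid}, Prop.~\ref{prop:invariant}\tabularnewline
Soundness & Lemma~3, Prop.~15, and a further check of all inference rules &
  Prop.~\ref{prop:pairs} and the results above\tabularnewline
Completeness & Prop.~15 and Lemmas~19--22, with three inductions on sets of atoms &
  Prop.~\ref{prop:pairs} and one induction\tabularnewline
\kltwod{} (in addition) & Prop.~28, Lemmas~29, 30 and~33--36 &
  Lemma~\ref{lem:negation}\tabularnewline
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:comparison} records the saving. Proposition~\ref{prop:pairs}
takes over the work of both the local characterization and the reachability
lemma of PDB, and the proofs of Theorems~\ref{thm:soundness}
and~\ref{thm:completeness} never mention traces. PDB also outline a variant of
their argument that relies on a least-model semantics and on the closure of
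$\kl(R)$ under inference~\cite[Remark~27]{PDB26}. Our proof that entailed
rules are derivable needs neither. Unlike their proofs for \klone, ours have
not been machine-checked. They do not address the first-order logic KL$_3$,
where the generation of witnesses removes the finite bound on which the
induction depends.

\end{document}
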